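# The Number of Convex Pieces Needed to Model a Nonsymmetric Operator

Claude

*Autonomous unpublished manuscript*

**Abstract:** A convex function $f$ is said to *serve* an operator $T$ at a point $y$ if $T(y)\in\partial f(y)$. Tsevendorj's piecewise convex model $F=\min_j f_j$ of a variational inequality spends a new piece on every point where $T$ is evaluated. We ask how many pieces are needed to serve $N$ given points, with two aims:

1. to show that, for strongly monotone Lipschitz operators of condition number $\kappa>1$, the worst case over all dimensions lies between two powers of $N$ with exponents in $(0,1)$. Both exponents are of order $(\kappa-1)^{1/4}$ as $\kappa\to1$, and both differ from $1$ by order $\kappa^{-2}$ as $\kappa\to\infty$;
2. to show that, for any $\Lambda$-Lipschitz operator and $0<\alpha<1$, at most $N^\alpha/\alpha$ pieces suffice after adding $O(\Lambda/\alpha^2)$ times the identity, and that this order is optimal as $\alpha\to0$.

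A piece need not attain the minimum at the points it serves. This can be arranged at no cost when the points are in convex position.

**Key-words:** piecewise convex function, variational inequality, cyclic monotonicity, condition number, ultrametric

## 1. INTRODUCTION

In Section 4 of [Tse00], Tsevendorj studies the problem of finding $z\in D$ such that

$$\langle T(z),x-z\rangle\le0\quad\text{for all }x\in D \tag{VIP}$$

when $-T$ is not monotone. At each iterate $y^k$ he adds to the model $\min_jf_j$ a convex function $f_k$ designed to satisfy $\nabla f_k(y^k)=T(y^k)$. If $T$ is the gradient of a convex function, one piece would do for all iterates. How many are needed when $T$ is strongly monotone but is not a gradient?

We say that $T$ has *condition number at most $\kappa$* if, for some $\mu>0$ and all $x,y$,

$$\langle T(x)-T(y),x-y\rangle\ge\mu|x-y|^2,\qquad |T(x)-T(y)|\le\kappa\mu|x-y|.$$

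Let $m_\kappa(N)$ be the least number of convex functions that always suffices to serve $N$ points, for every such operator in every dimension. Put

$$\tau=\sqrt{\kappa^2-1},\qquad\psi=\sqrt\tau+\tau^2.$$

Our main result, Theorem 4.1, gives absolute constants $c,C>0$ such that, for each $\kappa>1$,

$$N^{\frac{c\psi}{1+c\psi}-o(1)}\le m_\kappa(N)\le N^{\frac{C\psi}{1+C\psi}+o(1)}\qquad(N\to\infty).$$

Section 2 recalls earlier work and proves the lower bounds. Section 3 proves a Ramsey-type theorem for the symplectic form. Section 4 applies it to obtain the upper bound, and then treats Lipschitz operators that are not monotone.

## 2. GRADIENT INTERPOLATION PROBLEM

For a finite set $Y\subset\mathbb R^n$ on which $T$ is defined, let $m(T,Y)$ be the value of

$$\begin{aligned}&\text{minimize } m\\&\text{subject to } T(y)\in\textstyle\bigcup_{j=1}^m\partial f_j(y)\text{ for all }y\in Y,\quad f_j:\mathbb R^n\to\mathbb R\text{ convex}.\end{aligned}\tag{GIP}$$

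This value is nondecreasing in $Y$ and is unchanged when $T$ is multiplied by a positive number. We call $S\subset Y$ *served* if one function serves all its points.

By Rockafellar's theorem [Roc66], $S$ is served exactly when

$$\sum_{i=1}^k\langle T(y_i),y_{i+1}-y_i\rangle\le0\quad\text{for all }k\text{ and all }y_1,\dots,y_k,\ y_{k+1}=y_1\text{ in }S.\tag{CM}$$

See [DKW23] for a survey. Several lines of work go beyond this criterion:

- Asplund [Asp70] bounds the length $k$ of the cycles, and shows that planar rotations separate the resulting classes of operators.
- Alberti [Alb91] proves that a Borel vector field agrees with the gradient of a $C^1$ function outside a set of arbitrarily small measure.
- Balogh [Bal03] considers the rotation field of the Heisenberg group and potentials of class $C^{1,1}$. The set of agreement then has less than full dimension, but its dimension can be arbitrarily close to full.
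- Crawford and Pendakur [CP13] study empirically the analogous partition of consumer data into rationalizable groups.

Balogh's result is the closest precedent for Theorem 2.1 below. We know of no earlier estimate for the growth of $m_\kappa(N)$.

EXAMPLE 2.1. If $-T$ is strictly monotone, (CM) fails for every pair, so $m(T,Y)=|Y|$. Monotonicity of $T$ alone hardly helps. For $T(z)=iz$ on $\mathbb C$, the sum in (CM) is twice the signed area of the cycle. Hence $m(T,Y)\ge|Y|/2$ when no three points of $Y$ are collinear.

Both lower bounds for $m_\kappa$ use the operator

$$T_\tau(z)=(1+i\tau)z\quad\text{on }\mathbb C^d=\mathbb R^{2d},$$

whose condition number is $\sqrt{1+\tau^2}$. The first rests on a porosity estimate, in the spirit of [KR97].

LEMMA 2.1. *Let $L=4^k$, $0<b\le1$, $\emptyset\ne E\subset\{1,\dots,L\}^2$ and $\delta=\operatorname{dist}(\cdot,E)$. Suppose that*

$$\int_\Gamma\delta\,ds\ge\tfrac34\,bR^2\tag{1}$$

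*for every circle $\Gamma$ of radius $R\le L/\sqrt b$ that meets $\{\delta\le L\}$. Then $|E|\le23L^{2-\sqrt b/20}$.*

*Proof.* Let $V(t)$ be the area of $\{\delta\le t\}$. Fix $0<t\le L$ and put $R=t/\sqrt b$. We claim that every circle $\Gamma$ of radius $R$ meeting $\{\delta\le t/2\}$ satisfies

$$\int_{\Gamma\cap\{\delta\le t\}}\delta\,ds\ge\tfrac34t^2.$$

If $\delta\le t$ on all of $\Gamma$, this is (1). Otherwise, two arcs of $\Gamma$ lead from a point with $\delta\le t/2$ to a point with $\delta>t$. On each arc, take the subarc of length $t/2$ that ends where $\delta$ first equals $t$. Since $\delta$ is $1$-Lipschitz, each subarc contributes at least $\int_{t/2}^t s\,ds=\frac38t^2$. This proves the claim.

The centres of these circles cover a translate of $\{\delta\le t/2\}$. Integrating over the centres gives

$$tV(t)-\int_0^tV=\int_{\{\delta\le t\}}\delta\ \ge\ a\,t\,V(t/2),\qquad a=\frac{3\sqrt b}{8\pi}.$$

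So the nondecreasing function $\Phi(t)=\frac1t\int_0^tV$, which is at most $V(t)$, satisfies $\Phi'(t)\ge a\Phi(t/2)/t$. Integration over $[2t,4t]$ yields, for $4t\le L$,

$$\Phi(4t)\ge(1+a\ln2)\,\Phi(t)\ge4^{\sqrt b/20}\,\Phi(t).$$

The last step uses $4^{x/20}\le1+0.08x$ on $[0,1]$. Finally, $\Phi(1)\ge\frac12V(\frac12)=\frac\pi8|E|$ and $\Phi(L)\le9L^2$, while $72/\pi<23$. ■

THEOREM 2.1. *For $0<\tau\le1$ and $N=16^k$, there is a set $Y\subset\mathbb C$ of $N$ points with*

$$m(T_\tau,Y)\ge\tfrac1{23}N^{\sqrt\tau/40}.$$

*Proof.* Let $G=(I+T_\tau)^{-1}$, that is, $G(z)=z/(2+i\tau)$. Put $L=4^k$ and $Y=G(\{1,\dots,L\}^2)$. Suppose that $f$ serves a nonempty set $S=G(E)\subset Y$.

By Moreau's theorem [Mor65], $P=(I+\partial f)^{-1}$ is nonexpansive and is the gradient of a $C^1$ function. It agrees with $G$ on $E$, so $|P-G|\le\frac32\delta$.

Around a circle $\Gamma$ of radius $R$, the circulation of $P$ is zero, while that of $G$ has absolute value $2\pi\tau R^2/(4+\tau^2)$. Hence $\int_\Gamma\delta\,ds\ge\frac{4\pi}{15}\tau R^2$, and (1) holds with $b=\tau$. Lemma 2.1 gives $|S|\le23N^{1-\sqrt\tau/40}$. ■

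COROLLARY 2.1. *Let $T$ be $C^1$ on an open convex set $U\subset\mathbb R^n$, and suppose that it is not the gradient of a convex function. Then there are $c',s>0$ such that, for every $N$, some $N$-point set $Y\subset U$ has $m(T,Y)\ge c'N^s$.*

*Proof.* If $\nabla T$ is symmetric everywhere, it has a negative eigenvalue somewhere. Then $-T$ is strictly monotone on a short segment, and Example 2.1 applies.

Otherwise, restrict $T$ and the pieces to a plane on which the skew part of some $\nabla T(x_0)$ is nonzero, projecting the values of $T$ onto that plane. This reduces the problem to $n=2$. After scaling $T$, the map $I+T$ has a $C^1$ inverse $G$ near $x_0+T(x_0)$, and $\nabla G$ is nonsymmetric at this point.

On a small disc about this point, $G$ is Lipschitz and its curl is bounded away from zero. By Green's formula, the preceding proof gives (1) for all circles in the disc, with $b$ independent of $f$ and $E$. Inequality (1) is invariant under similarities. We may therefore apply Lemma 2.1 to scaled grids in a fixed square, chosen so small that all the relevant circles lie in the disc. ■

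For large $\tau$ we let the dimension grow. Put $\zeta=e^{2\pi i/3}$ and $\Omega=\{1,\zeta,\zeta^2\}^d$. For cube roots of unity $a,b$, let $\chi_0(a,b)$ be $1$, $-1$ or $0$ according as $b=\zeta a$, $b=\zeta^2a$ or $b=a$. Put $\chi(x,x')=\sum_k\chi_0(x_k,x'_k)$.

On $\mathcal V=\Omega\times\{0,1,\dots,2d\}$, define the antisymmetric function

$$\xi\big((x,u),(x',u')\big)=\chi(x,x')+u-u'.$$

Call two elements of $\mathcal V$ *adjacent* if $|\xi|>2d/\tau$.

LEMMA 2.2. *Let $\tau\ge12$ and let $A\subset\mathcal V$ satisfy $|A|\ge e^{-d/72}|\mathcal V|$. Then at least $p|A|^2$ ordered pairs in $A$ are adjacent, where*

$$p=\frac{e^{-144d/\tau^2}}{4\tau^2}.$$

*Proof.* Let $(x,u)$ have the uniform law $\nu$ on $A$. Let $P_k\in\mathbb R^3$ be the conditional law of $x_k$ given $x_1,\dots,x_{k-1}$. Put

$$\eta_k=\min_aP_k(a),\qquad Q_k=P_k-(\tfrac13,\tfrac13,\tfrac13).$$

The entropy of $x$ is at least $d\ln3-d/72$. The chain rule and Pinsker's inequality therefore give $\sum_k\mathbb E\|Q_k\|_1^2\le d/36$. The entries of $Q_k$ sum to zero, so $\|Q_k\|_\infty\le\frac12\|Q_k\|_1$. It follows that

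$$\sum_k\mathbb E\|Q_k\|_2^2\le\frac d{72},\qquad\sum_k\mathbb E(\tfrac13-\eta_k)\le\frac d{12}.\tag{2}$$

*A coupling.* Put $\beta=12/\tau\le1$, and let primes refer to a second copy $(x',u')$. Given the first $k-1$ coordinates of both $x$ and $x'$, draw $(x_k,x'_k)=(a,b)$ with probability

$$P_k(a)P'_k(b)+\beta\,\eta_k\eta'_k\,\chi_0(a,b).$$

At the end, draw $u$ given $x$ and $u'$ given $x'$ independently, according to $\nu$. Call the resulting law $\pi$.

The rows and columns of $\chi_0$ sum to zero, so both marginals of $\pi$ equal $\nu$. The density of $\pi$ with respect to $\nu\otimes\nu$ has the form $\prod_k(1+\theta_k)$, where the $\theta_k$ are martingale differences under $\nu\otimes\nu$ and $|\theta_k|\le\beta$. Its second moment is at most $(1+\beta^2)^d\le e^{144d/\tau^2}$.

*A covariance bound.* For real functions $g,g'$ on $\Omega$, we have

$$|\operatorname{Cov}_\pi(g(x),g'(x'))|\le\tfrac\beta2(\operatorname{Var}g+\operatorname{Var}g').\tag{3}$$

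This is a sequential form of Witsenhausen's tensorization [Wit75]. To prove it, let $D_k=\mathbb E[g\mid x_{\le k}]-\mathbb E[g\mid x_{<k}]$, and define $D'_k$ likewise. Under $\pi$ these are martingale differences for the joint filtration, so the covariance equals $\sum_k\mathbb E_\pi D_kD'_k$.

Given the joint past, the mean of $D_kD'_k$ is $\beta\eta_k\eta'_k\sum_{a,b}\chi_0(a,b)D_k(a)D'_k(b)$. Its absolute value is at most $\beta$ times the product of the conditional means of $|D_k|$ and $|D'_k|$. This is at most $\beta/2$ times the conditional mean of $D_k^2+D_k'^2$. Summing over $k$ gives (3).

*The mean of $\xi$.* By construction,

$$\mathbb E_\pi\chi_0(x_k,x'_k)=6\beta\,\mathbb E_\pi\eta_k\eta'_k+\sum_{a,b}\chi_0(a,b)\,\mathbb E_\pi Q_k(a)Q'_k(b).$$

Since $\chi_0$ is antisymmetric and the marginals agree, the expectations in the last sum may be replaced by covariances. By (3), that sum is at least $-2\beta\,\mathbb E\|Q_k\|_2^2$. Moreover,

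$$\eta_k\eta'_k\ge\tfrac19-\tfrac13(\tfrac13-\eta_k)-\tfrac13(\tfrac13-\eta'_k).$$

Using (2) and $\mathbb E_\pi(u-u')=0$, we obtain $\mathbb E_\pi\xi\ge\beta d/3-\beta d/36$.

Now $\xi\le3d$ and $2d/\tau=\beta d/6$. Hence

$$\pi(\xi>2d/\tau)\ge\frac{5\beta}{108}\ge\frac1{2\tau}.$$

The Cauchy–Schwarz inequality and the second moment bound give $(\nu\otimes\nu)(\xi>2d/\tau)\ge p$. ■

THEOREM 2.2. *Fix $\tau>144$. For all large $N$, there is an $N$-point set $Y\subset\mathbb C^d$, where $d=\lceil144\ln N\rceil$, with*

$$m(T_\tau,Y)\ge N^{1-(144/\tau)^2-o(1)}.$$

*Proof.* Suppose that $f$ serves $S\subset\Omega$. For $x,x'\in S$,

$$f(x')-f(x)\ge-\tfrac12|x-x'|^2+\tau\langle ix,x'\rangle\ge-\tfrac{3d}2+\tfrac{\sqrt3}2\tau\chi(x,x').$$

Thus $U=2(f-\min_Sf)/(\sqrt3\tau)$ satisfies

$$\chi(x,x')+U(x)-U(x')\le\sqrt3\,d/\tau,$$

and in particular $0\le U\le2d$ on $S$. When $d\ge4\tau$, the elements $(x,\lfloor U(x)\rfloor)$, $x\in S$, therefore form an independent set $\mathcal I\subset\mathcal V$.

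We use the procedure of Kleitman and Winston [KW82]. Fix an order on $\mathcal V$, put $R=e^{-d/72}|\mathcal V|$, and start with $A=\mathcal V$. While $|A|\ge R$, examine the first vertex of maximum degree in the graph induced on $A$.

- If it is not in $\mathcal I$, delete it from $A$.
- If it is in $\mathcal I$, record it, and delete it and its neighbours from $A$.

By Lemma 2.2, each recording multiplies $|A|$ by at most $1-p$. So at most $s=\lfloor1+d/(72p)\rfloor$ vertices are recorded. They determine the whole run, and together with the final $A$ they contain $\mathcal I$.

For large $d$ we have $s\le R$. Projecting onto $\Omega$, we obtain at most $(|\mathcal V|+1)^s$ subsets of $\Omega$, each of density at most $2(2d+1)e^{-d/72}$, such that every served set lies in one of them.

Choose $Y$ uniformly among the $N$-point subsets of $\Omega$, and let $M=\lceil s\ln(|\mathcal V|+1)\rceil+1$. Since $N\le e^{d/144}$, the probability that $Y$ has at least $M$ points in a given one of these subsets is at most

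$$\big(2(2d+1)e^{-d/144}\big)^M\le e^{-M}$$

for large $d$. By the union bound, some $Y$ has no served subset of size $M$. Since $M=N^{(144/\tau)^2+o(1)}$, the theorem follows. ■

## 3. ALMOST ISOTROPIC SUBSET PROBLEM

On $\mathbb R^{2n}$ consider the symplectic form

$$\omega\big((x,p),(x',p')\big)=\langle p,x'\rangle-\langle p',x\rangle.$$

It can be written as $\langle v,Jv'\rangle$ with $J$ orthogonal. We call a set $S$ *$K$-isotropic* if some $u:S\to\mathbb R$ satisfies

$$|u(y)-u(x)-\omega(x,y)|\le K|x-y|^2\quad\text{for all }x,y\in S.\tag{ISO}$$

This property is invariant under dilations. We look for large $K$-isotropic subsets of a finite set $X\subset\mathbb R^{2n}$.

The starting point is the nonlinear Dvoretzky theorem of [BLMN05, MN07], in the form proved by Naor and Tao [NT12, Theorem 1.2 and the estimate following it]. For every $\Delta>2$, there are $X_1\subset X$ and an ultrametric $d_U$ on $X_1$ with

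$$|X_1|\ge|X|^{1-2e/\Delta},\qquad|x-y|\le d_U(x,y)\le\Delta|x-y|.\tag{NT}$$

This will suffice when $K$ is large. When $K$ is small, we also need cancellation in $\omega$.

We fix some notation. Dilate so that $d_U\le1$, and put $r_j=16^{-j}$. The classes of the relation $d_U\le r_j$ are the *nodes of level $j$* of a tree $\mathcal T$, ordered by inclusion. We stop at a level $H$ at which all classes are single points, called *leaves*. A node of level $j$ has diameter at most $r_j$. If the last common ancestor of two leaves has level $j$, their distance is at least $r_j/(16\Delta)$.

A *centred subtree* is a rooted subtree together with a point $c_a\in\operatorname{conv}(a)$ for each of its nodes $a$. The edge from a node $a$ of level $j$ to its child $b$ has *level $j$* and carries the vector $e_b=c_b-c_a$. Thus $|e_b|\le r_j$.

The subtree is *$\varepsilon$-admissible* if the following holds at each of its branching nodes $a$. If $a$ has level $h$, then any two distinct edges below $a$, of levels $i$ and $j$, satisfy

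$$|\omega(e,e')|\le\varepsilon\,4^{i+j-2h}r_ir_j=\varepsilon\,4^{-(i-h)-(j-h)}r_h^2.\tag{4}$$

We allow one exception. If $a$ has exactly two children, the pair of edges leaving $a$ need not satisfy (4) at $a$. That pair must still satisfy (4) at the higher branching nodes.

Observe that (4) is automatic when $\varepsilon4^{\max(i,j)-h}\ge1$.

LEMMA 3.1. *The leaves of an $\varepsilon$-admissible subtree form a $2^{10}\Delta^2\varepsilon$-isotropic set.*

*Proof.* At each node with exactly two children, order the two outgoing edges as $e,e'$ and give the second the correction $\omega(e,e')$. All other edges have correction zero. Define $u(x)$ by summing $\omega(c_a,c_b)$ plus the correction over the edges $ab$ from the root to $x$.

Let the last common ancestor $a$ of $x$ and $y$ have level $h$. Let $(e_i)_{i\ge h}$ and $(e'_i)_{i\ge h}$ be the edges from $a$ to $x$ and to $y$. Apart from corrections, bilinearity gives

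$$u(y)-u(x)-\omega(x,y)=\sum_{i<j}\omega(e'_i,e'_j)-\sum_{i<j}\omega(e_i,e_j)-\sum_{i,j}\omega(e_i,e'_j).$$

If $a$ has exactly two children, the correction at level $h$ cancels the term $-\omega(e_h,e'_h)$. By (4), the remaining terms total at most $\frac12(\frac83)^2\varepsilon r_h^2$ in absolute value. The deeper corrections total at most $\frac2{15}\varepsilon r_h^2$. The whole error is thus at most

$$4\varepsilon r_h^2\le2^{10}\Delta^2\varepsilon|x-y|^2.\qquad■$$

The next lemma selects nodes on several consecutive levels at once. Its centres are chosen so that the edges have Gaussian tails. Recentring to obtain near-orthogonality is also used, in a different form, in [AR15].

LEMMA 3.2. *Let $0<\varepsilon<1$. Consider a subtree of $\mathcal T$ with $M\ge4^\ell$ terminal nodes, all lying $\ell$ levels below its root and having prescribed centres. It contains an $\varepsilon$-admissible subtree with the same root, whose terminal nodes are at least $M^{\varepsilon^2/192}$ of the given ones, with their prescribed centres.*

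*Proof.* **Step 1: equal branching on each level.** Say that a subtree with the same root and depth has *type* $(M_j)$ if each of its nonterminal nodes of level $j$ has exactly $M_j$ children.

At least $M$ different types occur. Indeed, if a type $t$ occurs below exactly $q$ children of the root, then $(1,t),\dots,(q,t)$ occur at the root. The claim follows by induction on $\ell$.

Take a type with the largest product $\Pi=\prod_jM_j$. Then

$$M\Pi^{-2}\le\Big(\sum_{q\ge1}q^{-2}\Big)^\ell\le2^\ell\le M^{1/2},$$

so $\Pi\ge M^{1/4}$. Pass to a subtree of this type.

**Step 2: choice of levels.** Put $s_j=\frac12\varepsilon^2\ln M_j$ and $\sigma_j=\max(1,s_j)$. Start from the levels with $s_j>0$. Repeatedly put a remaining level $j$ with the largest $s_j$ into a set $\mathcal J$. Each time, discard every remaining level $i$ with $2^{|i-j|}s_i\le\sigma_j$, including $j$ itself.

The numbers $s_i$ discarded in one round total at most $3\sigma_j$. Therefore

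$$\sum_{j\in\mathcal J}\sigma_j\ge\frac13\sum_is_i\ge\frac{\varepsilon^2}{24}\ln M.\tag{5}$$

The order of selection also gives

$$2^{|i-j|}s_j>\max(\sigma_i,\sigma_j)\quad\text{for all distinct }i,j\in\mathcal J.\tag{6}$$

On the levels outside $\mathcal J$, keep only one child of each node. For $j\in\mathcal J$, put $k_j=\lceil e^{s_j/8}\rceil\ge2$. Then $\sigma_j/8\le\ln k_j\le\sigma_j$.

**Step 3: centres.** We define the centres from the bottom up. A node with one child receives the centre of that child. For a node $a$ of level $j\in\mathcal J$, put $\lambda=(\ln M_j)/(2r_j^2)$, and let $c_a$ maximize

$$Z(c)=\sum_{b\text{ child of }a}e^{-\lambda|c_b-c|^2}\qquad(c\in\mathbb R^{2n}).$$

Define a probability on the children by $\nu(b)=e^{-\lambda|e_b|^2}/Z(c_a)$. Stationarity gives $c_a=\sum_b\nu(b)c_b\in\operatorname{conv}(a)$. Hence $Z(c_a)\ge M_je^{-\lambda r_j^2}$, and $\nu(b)\le M_j^{-1/2}$.

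Maximality gives, for every $z$,

$$\sum_b\nu(b)e^{2\lambda\langle e_b,z\rangle}=e^{\lambda|z|^2}\frac{Z(c_a+z)}{Z(c_a)}\le e^{\lambda|z|^2}.$$

By Markov's inequality, $\nu(|\langle e_b,w\rangle|>t)\le2e^{-\lambda t^2}$ for unit vectors $w$ and $t>0$. Consequently, for a fixed edge $e'$ of level $i\ge h$,

$$\nu\big(|\omega(e_b,e')|>\varepsilon4^{i+j-2h}r_ir_j\big)\le2\exp(-16^{j-h}s_j).\tag{7}$$

**Step 4: selection.** We now work from the top down, level by level. At each retained node $a$ of level $j\in\mathcal J$, we choose $k_j$ children one at a time. Each must be new and must satisfy all required instances of (4) with the edges already chosen. We show that a child drawn from $\nu$ does so with positive probability.

First consider repetition and condition (4) at $a$ itself. If $k_j=2$, only repetition matters, and it has probability at most $2^{-1/2}$. If $k_j\ge3$, then $e^{s_j/8}>2$. Since $M_j^{-1/2}\le e^{-s_j}$, estimate (7) bounds the total probability by

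$$3(k_j-1)e^{-s_j}\le3e^{-7s_j/8}<\tfrac3{128}.$$

Next consider the ancestor of $a$ of level $h=j-t\in\mathcal J$, where $t\ge1$. By (6), we have $\sigma_i<2^ts_j$ for all $i\in\mathcal J\cap[h,j]$, and in particular $2^ts_j>1$. The number of nonzero edges already chosen below this ancestor is therefore at most

$$2\prod_{i\in\mathcal J\cap[h,j]}k_i\le2\exp\big((t+1)2^ts_j\big)\le2\exp(4^ts_j).$$

By (7), the probability of violating (4) at this ancestor is at most

$$4\exp\big(-(16^t-4^t)s_j\big)\le4\exp\big(-(8^t-2^t)\big).$$

The sum of these bounds over $t\ge1$ is less than $0.02$.

The total probability of failure is less than $1$, so the selection can be completed. By (5), it retains $\prod_{j\in\mathcal J}k_j\ge M^{\varepsilon^2/192}$ terminal nodes. ■

To handle branches of unequal size, we use a lemma on sequences and a pruning of alternate levels. Both are modelled on arguments in [BLMN05].

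LEMMA 3.3. *Let $0<\gamma\le\frac14$, and let $w_1\ge\dots\ge w_s>0$, $s\ge2$, have sum $W$. Then either $w_1^\gamma+w_2^\gamma\ge W^\gamma$, or $w_M\ge W/M^2$ for some $M\ge2^{1/(2\gamma)}$.*

*Proof.* Normalize $W=1$ and suppose that both alternatives fail. Then $t=w_2^\gamma<\frac12$ and $w_1<(1-t)^{1/\gamma}\le1-t$. Put $Q=t^{-1/(2\gamma)}>2^{1/(2\gamma)}$.

The terms with $2\le i<Q+1$ total at most $Qw_2=1/Q$. The later terms total at most $\sum_{i\ge Q+1}i^{-2}\le1/Q$. Hence $t<2/Q\le2t^2<t$, a contradiction. ■

These lemmas yield the theorem of this section.

THEOREM 3.1. *For every $K>0$ and every $n$, each nonempty finite set $X\subset\mathbb R^{2n}$ has a $K$-isotropic subset of at least $|X|^{\gamma(K)}$ points, where*

$$\gamma(K)=\max\Big\{1-\frac{174}{\sqrt K},\ 10^{-14}\min(K,1)^2\Big\}.$$

*Proof.* For the first bound we may assume $\sqrt K>174$. Apply (NT) with $\Delta=\sqrt K/32$. With any choice of centres, the whole tree is $1$-admissible. Lemma 3.1 applies, and $2e/\Delta<174/\sqrt K$.

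For the second bound, take $\Delta=11$, so that $|X_1|\ge|X|^{1/2}$. Put

$$\varepsilon=\frac{\min(K,1)}{2^{10}\cdot121},\qquad\gamma=\frac{\varepsilon^2}{400}.$$

Let $\ell$ be the least integer with $4^\ell\ge1/\varepsilon$. Take $H$ to be a multiple of $\ell$, and group the levels into *bands* $[t\ell,(t+1)\ell)$.

Let $A(a)$ be the largest number of leaves of a subtree rooted at $a$ that branches only in even bands. Define $B(a)$ in the same way for odd bands. At each node, one of these numbers is the sum of its values at the children, and the other is the maximum. Induction gives $A(a)B(a)\ge|a|$.

We may therefore pass to a subtree with at least $|X|^{1/4}$ leaves that does not branch in the bands of one parity. Call these bands *idle*.

We prove the following claim from the bottom up. *Let $a$ be a node whose level is a multiple of $\ell$, with $W$ leaves below it. Then $a$ is the root of an $\varepsilon$-admissible subtree with at least $W^\gamma$ leaves. If $a$ begins an idle band, the edges of that band carry zero vectors.*

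The claim is trivial at a leaf. In an idle band, we copy the centre up the path.

Otherwise, let $b_1,\dots,b_s$ be the descendants $\ell$ levels below $a$, with $w_1\ge\dots\ge w_s$ leaves below them. Use the subtrees and centres that the induction provides at the $b_i$. Any nonzero edge below some $b_i$ lies more than $\ell$ levels below every node of the current band. At such nodes, all instances of (4) involving this edge are automatic.

It remains to choose an admissible subtree within the band whose terminal nodes satisfy $\sum w_i^\gamma\ge W^\gamma$. This is trivial if $s=1$. If $s\ge2$, apply Lemma 3.3.

- In its first alternative, keep the paths to $b_1$ and $b_2$. Give the nodes of the first path the centre $c_{b_1}$, and the other nodes the centre $c_{b_2}$. At most one edge in the band is nonzero, so (4) holds.
- In its second alternative, $M\ge2^{200/\varepsilon^2}\ge4^\ell$. Apply Lemma 3.2 to the paths to $b_1,\dots,b_M$. It retains at least $M^{2\gamma}$ of these nodes, each with $w_i\ge W/M^2$, which suffices.

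This proves the claim. At the root we obtain at least $|X|^{\gamma/4}$ leaves, and they form a $K$-isotropic set by Lemma 3.1. Finally, $\gamma/4\ge10^{-14}\min(K,1)^2$. ■

## 4. AN APPLICATION TO MODELS OF VARIATIONAL INEQUALITIES

We return to (GIP) by applying Theorem 3.1 to the graph of a normalized operator.

PROPOSITION 4.1. *Let $T=I+\tau B$ on an $N$-point set $Y\subset\mathbb R^n$, where $\tau>0$ and $B$ is nonexpansive. Assume that*

$$\langle T(x)-T(y),x-y\rangle\ge\tfrac12|x-y|^2\quad\text{on }Y.$$

*If $0<\alpha<1$ and $1-\alpha\le\gamma(1/(5\tau))$, then one $C^\infty$ convex function serves at least $N^{1-\alpha}$ points of $Y$. Moreover, at most $N^\alpha/\alpha$ such functions serve all of $Y$.*

*Proof.* Put $v_x=(x,B(x))$, so that $|v_x-v_y|^2\le2|x-y|^2$. Theorem 3.1 gives $S\subset Y$ with $|S|\ge N^{1-\alpha}$ such that $\{v_x:x\in S\}$ satisfies (ISO) with $K=1/(5\tau)$. Define

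$$\phi(x)=\tfrac12\langle T(x),x\rangle+\tfrac\tau2u(v_x).$$

We have $\langle T(x),y\rangle-\langle T(y),x\rangle=\tau\,\omega(v_x,v_y)$. Hence, for distinct $x,y\in S$,

$$\begin{aligned}2\big[\phi(y)-\phi(x)-\langle T(x),y-x\rangle\big]&=\langle T(y)-T(x),y-x\rangle+\tau\big[u(v_y)-u(v_x)-\omega(v_x,v_y)\big]\\&\ge\big(\tfrac12-\tfrac25\big)|x-y|^2>0.\end{aligned}$$

So the convex function

$$f(z)=\max_{x\in S}\{\phi(x)+\langle T(x),z-x\rangle\}$$

is affine with gradient $T(x)$ near each $x\in S$. Convolution with a nonnegative mollifier of small support makes it $C^\infty$ and preserves these gradients.

Remove $S$ and repeat. When $N'$ points remain, the next step removes at least $(N')^{1-\alpha}$ of them, so it lowers $\sum_{i\le N'}i^{\alpha-1}$ by at least $1$. The number of steps is therefore at most $\sum_{i\le N}i^{\alpha-1}\le N^\alpha/\alpha$. ■

THEOREM 4.1. *There are absolute constants $c,C>0$ with the following properties. Let $\kappa>1$, $\tau=\sqrt{\kappa^2-1}$ and $\psi=\sqrt\tau+\tau^2$.*

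1. *Put $\alpha=C\psi/(1+C\psi)$. In every dimension, an operator of condition number at most $\kappa$ is cyclically monotone on at least $N^{1-\alpha}$ of any $N$ given points. All $N$ points are served by at most $N^\alpha/\alpha$ convex functions of class $C^\infty$.*
2. *Conversely,*
$$\liminf_{N\to\infty}\frac{\ln m_\kappa(N)}{\ln N}\ge\frac{c\psi}{1+c\psi}.$$
*This bound is already given by linear operators in dimension $O(\log N)$.*

*Proof.* Scale $T$ so that $\mu=1$. Then

$$|T(x)-T(y)-(x-y)|^2\le(\kappa^2-2+1)|x-y|^2=\tau^2|x-y|^2,$$

so $T$ has the form required in Proposition 4.1.

Write $\gamma=\gamma(1/(5\tau))$. If $\sqrt\tau\le1/800$, then $\gamma\ge1-400\sqrt\tau$, whence $1/\gamma\le1+800\sqrt\tau$. Otherwise,

$$1/\gamma\le10^{14}(1+25\tau^2)\le10^{14}(800\sqrt\tau+25\tau^2).$$

In both cases $1/\gamma\le1+C\psi$ with $C=8\cdot10^{16}$. This proves part 1.

Let $\underline\alpha$ be the lower limit in part 2. Since $m_\kappa(N)$ is nondecreasing in $\kappa$ and in $N$, Theorems 2.1 and 2.2 give

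$$\underline\alpha\ge\tfrac1{40}\sqrt{\min(\tau,1)},\qquad\text{and}\qquad\underline\alpha\ge1-(144/\tau)^2\ \text{ if }\tau>144.$$

Use the first estimate for $\tau\le288$ and the second for $\tau>288$. They give $\underline\alpha/(1-\underline\alpha)\ge c\psi$ with $c=1/(80\cdot288^2)$. ■

An operator that is not monotone can be treated by a d.c. decomposition with one concave quadratic common to all the pieces.

COROLLARY 4.1. *Let $T$ be $\Lambda$-Lipschitz with $\Lambda>0$, let $0<\alpha<1$, and put $\rho=(400/\alpha)^2\Lambda$. For any $N$ points, in any dimension, there are at most $N^\alpha/\alpha$ smooth convex functions $f_j$ such that each of the points $y$ satisfies*

$$T(y)=\nabla f_j(y)-\rho y\quad\text{for some }j.$$

*For $\alpha<1/40$, this statement fails in the plane if $\rho$ is replaced by any positive number smaller than $\Lambda/(40\alpha)^2$.*

*Proof.* Apply Proposition 4.1 to $I+T/\rho$ with $\tau=\Lambda/\rho<\frac12$. Here $\gamma(1/(5\tau))\ge1-400\sqrt\tau=1-\alpha$.

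For the converse, take $T(z)=i\Lambda z$. Increasing $\rho$ cannot increase the number of pieces, since the same convex quadratic may be added to all of them. So we may assume $\Lambda\le\rho<\Lambda/(40\alpha)^2$. Then $T+\rho I=\rho T_\tau$ with $\tau=\Lambda/\rho\le1$ and $\sqrt\tau/40>\alpha$. Theorem 2.1 applies. ■

**Remark.**

- In (GIP), as in the construction of [Tse00], the piece serving a point need not attain $\min_jf_j$ there. The lower bounds hold a fortiori if this is required.
- Suppose that every point of $Y$ is a vertex of $\operatorname{conv}Y$, as happens when all iterates are extreme points of $D$. Then the upper bounds also hold under this stronger requirement. Partition $Y$ into sets $Y_j$ served by $f_j$, and add $M\operatorname{dist}(\cdot,\operatorname{conv}Y_j)^2$ to $f_j$. For large $M$, only $f_j$ is active on $Y_j$. The function $F=\min_jf_j$ then satisfies $\nabla F=T$ on $Y$.

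## 5. CONCLUDING REMARKS

For a $C^1$ operator on an open convex set, either one piece serves every finite set, or some $N$-point sets need a positive power of $N$ pieces. For strongly monotone Lipschitz operators, the worst-case exponent stays below $1$ uniformly in the dimension. Its distances from $0$ and from $1$ are determined, up to absolute constants, by the condition number.

We have not optimized these constants, nor proved that $\ln m_\kappa(N)/\ln N$ converges. The lower bound for large $\kappa$ lets the dimension grow with $N$, and the corresponding rate in a fixed dimension is not determined here.

Our pieces are chosen after all the points are known, and we make no claim about the convergence of the algorithm of [Tse00]. It remains to study pieces that are built as the points arrive, and pieces that must be active at points not in convex position.
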